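\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Reg}{Reg}
\newcommand{\real}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\Sa}{\mathcal S}
\newcommand{\A}{\mathcal A}
\newcommand{\R}{\mathcal R}

\title{Sharp Local Regret of the Single-Call Proximal-Gradient Method\\ for Polynomial and Analytic Time-Varying Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how well one proximal-gradient step per round tracks the stationary points of a smoothly evolving nonconvex composite objective.
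The known guarantee on the local regret over $T$ rounds is $O(\sqrt T)$.
In every fixed dimension $n\ge2$, we show that the worst case is $\Theta(d^{2n})$ for objectives that are polynomials of degree $d$ in time and space, and $\Theta((\log T)^{2n})$ for analytic objectives.
We obtain the exact order on every Gevrey class as well.
For $C^k$ objectives, the regret exponent is asymptotic to $2n/k$.
The same analysis shows that the longest gradient trajectories of time-dependent polynomials in the unit ball have length $\Theta(d^{2n})$, against the bound $O(d^{n-1})$ of D'Acunto and Kurdyka for static polynomials.
The upper bounds come from Green's formula on a time-dependent talweg.
The lower bounds come from an explicit ratchet that sends the iterates around a long closed valley $\Omega(d^{n+1})$ times.
Finally, we derive guarantees under higher-order variation budgets and for time-varying multiplayer games.
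\end{abstract}

\noindent\textbf{Keywords:} composite optimization, nonconvex, online, local regret, length of gradient trajectories

\section{Introduction}

\subsection{The Time-Varying Model and the Single-Call Method}

We work in the online model of Hallak \cite{H26}.
In round $t=1,\dots,T$ a point $x_t$ is chosen, a possibly nonconvex loss $f_t$ is disclosed, and $x_t$ is judged as a solution of
\[
\min_{x\in\real^n}\ \{F_t(x):=f_t(x)+g(x)\}.
\]
Two assumptions are in force throughout.
\begin{itemize}
\item $g=g_0+\delta_\C$, where $g_0:\real^n\to\real$ is convex and $\C$ is a nonempty compact convex set of diameter $D$. In addition to what \cite{H26} requires, $g$ is semialgebraic. Boxes, simplices, Euclidean balls and $\ell_1$ penalties all qualify.
\item On $\C$, each $\nabla f_t$ is $L_f$-Lipschitz and has norm at most $M$. The stepsize $\eta\in(0,1/L_f]$ is fixed.
\end{itemize}

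\paragraph{Local regret.}
The performance criterion of \cite{H26} is the sum of the proximal-gradient residuals,
\[
\Reg(T):=\frac1\eta\sum_{t=1}^T\bigl\|x_t-\prox_{\eta g}(x_t-\eta\nabla f_t(x_t))\bigr\|.
\]
For convex losses it bounds the dynamic regret up to a constant factor.
The \emph{single-call method} starts at $x_1\in\C$ and sets
\begin{equation}\label{eq:alg}
x_{t+1}=\prox_{\eta g}\bigl(x_t-\eta\nabla f_t(x_t)\bigr).
\end{equation}
Because the residuals are not squared, its regret is the length of its trajectory:
\begin{equation}\label{eq:length}
\eta\Reg(T)=\sum_{t=1}^T\|x_{t+1}-x_t\|.
\end{equation}
From now on, $\Reg(T)$ refers to this method.

It is proved in \cite{H26} that $\Reg(T)=O(\sqrt{T(1+\mathcal V(T))})$, where $\mathcal V(T)=\sum_{t<T}\sup_\C\|\nabla f_{t+1}-\nabla f_t\|$.
A basic case is that of losses sampled from a smoothly evolving objective,
\begin{equation}\label{eq:sample}
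f_t(x)=f(t/T,x).
\end{equation}
Here $\mathcal V(T)=O(1)$, so the guarantee is $O(\sqrt T)$.
The nested method of \cite{H26} reaches $O(1)$ regret on the same problem, with a bound of $O(T^3)$ gradient calls.
We ask how much of this gap is real.

\subsection{Contribution and Main Results}

Fix $A>0$ and a compact box $\mathcal B\subset\real^{1+n}$ whose interior contains $[0,1]\times\C$.
The symbols $\nabla$ and $\nabla^2$ refer to $x$, while $\partial^\alpha$ refers to all the variables $(s,x)$.
Among the functions $f(s,x)$ with $\|\nabla f\|\le M$ and $\|\nabla^2f\|\le L_f$ on $[0,1]\times\C$, we consider three classes:
\begin{itemize}
\item $\mathsf P_d$, the polynomials of total degree at most $d$;
\item $\mathsf G_\gamma$, $\gamma\ge1$, the Gevrey functions with $|\partial^\alpha f|\le A^{|\alpha|+1}(|\alpha|!)^\gamma$ on $\mathcal B$ for all $\alpha$, where $\gamma=1$ is the analytic case;
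\item $\mathsf C_k$, $k\ge2$, the $C^k$ functions with $|\partial^\alpha f|\le A$ on $\mathcal B$ for $|\alpha|\le k$.
\end{itemize}
For a class $\mathsf F$, let $\R_T(\mathsf F)$ be the supremum of $\Reg(T)$ over $f\in\mathsf F$ and $x_1\in\C$, with losses \eqref{eq:sample}.

\begin{theorem}[Worst-case local regret]\label{thm:main}
The upper bounds below hold under the standing assumptions.
The lower bounds hold when, in addition, $n\ge2$, $g=\delta_\C$, and $\C$ has nonempty interior.
\begin{enumerate}
\item[(i)] $\sup_T\R_T(\mathsf P_d)=\Theta(d^{2n})$.
\item[(ii)] $\R_T(\mathsf G_\gamma)=\Theta\bigl((\log T)^{2n\gamma}\bigr)$.
\item[(iii)] $\R_T(\mathsf C_k)=O\bigl(T^{2n/(k+2n-1)}\bigr)$ and $\R_T(\mathsf C_k)=\Omega\bigl(T^{2n/(k+p)}\bigr)$, where $p$ depends only on $n$.
\end{enumerate}
The implied constants do not depend on $d$ or $T$.
\end{theorem}

\begin{theorem}[Length of time-dependent gradient trajectories]\label{thm:flow}
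Fix $n\ge2$. Consider all polynomials $P(t,x)$ of degree at most $d$, and all solutions of $\dot x=-\nabla P(t,x)$, on any time interval, that stay in the unit ball of $\real^n$.
The supremum of their lengths is $\Theta(d^{2n})$.
\end{theorem}

These results have the following consequences.
\begin{itemize}
\item \textbf{One call per round is nearly enough.}
On analytic problems in fixed dimension, the single-call method is within a polylogarithmic factor of the guarantee of the nested method.
It needs no knowledge of the smoothness class.

\item \textbf{Time is more costly than one more variable.}
For a static polynomial the length is $O(d^{n-1})$ \cite{DK21}, so counting time as a coordinate would suggest $d^n$.
The true order is $d^{2n}$, because a single descent of length $d^{n-1}$ can be repeated $d^{n+1}$ times.

\item \textbf{Adversarial losses and games.}
The upper bounds follow from an inequality valid for arbitrary loss sequences (Theorem~\ref{thm:approx}).
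It also yields rates under higher-order variation budgets, and equilibrium guarantees with no hypothesis on the path length of play.
\end{itemize}

The lower bounds concern the method \eqref{eq:alg}, not all online algorithms.
Part (iii) identifies the exponent only asymptotically as $k\to\infty$, and its upper bound improves on $\sqrt T$ when $k>2n+1$.

\subsection{Related Work}

\paragraph{Local regret and tracking.}
Local regret was first defined for window-averaged losses \cite{HSZ17,HMC21}; the instantaneous version used here is from \cite{H26}.
For sampling period $h$, Iwakiri et al.\ \cite{IKIT24} bound the average gradient norm of online gradient descent by $O(\sqrt h)$.
They reach accuracy $O(h)$ by adding a prediction step and assuming that the time derivative of the objective is controlled by its gradient.
For convex losses with a bound on the per-round variation, Kamijima, Marumo and Takeda \cite{KMT26} show that a square-root tracking error is tight for the proximal-gradient method, and improve it by acceleration.

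\paragraph{Length of gradient trajectories.}
Bounded gradient trajectories of a static analytic or tame function have finite length, by the theorems of \L{}ojasiewicz and Kurdyka \cite{K98}.
For algorithmic counterparts, see \cite{ABS13,J23}.
The closest predecessor of Theorem~\ref{thm:flow} is the work of D'Acunto and Kurdyka \cite{DK06,DK21}.
They compare a trajectory with the \emph{talweg}, the curve on which the gradient norm is smallest within each level set, and count the intersections of that curve with hyperplanes.
The transfer of polynomial estimates to smooth classes by approximation goes back to Yomdin \cite{Y83}.

\paragraph{Time-dependent energies.}
Daniilidis and Drusvyatskiy \cite{DD17} prove finite length for bounded trajectories of tame sweeping processes.
For the flow $\varepsilon\dot x=-\nabla E(t,x)$, the lack of a bound on $\dot x$ that is uniform in $\varepsilon$ is the main obstacle to passing to the limit \cite{AR17}; see also \cite{ARS26}.
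Theorem~\ref{thm:flow}, applied to $E/\varepsilon$, gives such a bound in $L^1$ for polynomial energies and uniformly bounded solutions.

\paragraph{Positioning of the present work.}
When the objective moves, a trajectory can cross the same level many times, so the length of a talweg no longer bounds its length.
We replace the talweg by a surface and bound a signed line integral on that surface.
The exponent $2n$ arises from the curves along which the surface jumps, and our construction shows that this exponent is attained.

\subsection{Mathematical Preliminaries and Notation}

We use the following facts on semialgebraic sets and maps \cite{BCR98}.
Projections of semialgebraic sets are semialgebraic.
A semialgebraic set is a finite disjoint union of smooth semialgebraic submanifolds, and has the same dimension as its Zariski closure.
A semialgebraic map is $C^1$ outside a subset of lower dimension.
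A compact semialgebraic set can be triangulated compatibly with finitely many semialgebraic subsets.
The finite members of a semialgebraic family have uniformly bounded cardinality.
Finally, the fibers of a semialgebraic map $Z\to\real^l$ have dimension at most $\dim Z-l$, except over a set of dimension less than $l$.

\begin{theorem}[Barone and Basu \cite{BB12}]\label{thm:bb}
Let $V\subseteq\real^m$ be a real algebraic set of dimension at most $l$, defined by polynomials of degree at most $d_0$.
A subset of $V$ described by sign conditions on $j$ polynomials of degree at most $d$, $d\ge1$, has at most $C(m,d_0,j)\,d^{\,l}$ connected components.
\end{theorem}

\begin{lemma}[Green's formula with multiplicities]\label{lem:green}
Let $\Delta\subset\real^2$ be the image of a closed triangle under a semialgebraic homeomorphism.
Let $(u,v):\Delta\to\real^2$ be continuous, semialgebraic, and $C^1$ in the interior $\Delta^\circ$. Then
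\[
\Bigl|\oint_{\partial\Delta}v\,du\Bigr|\le\int_{\real^2}\#\{q\in\Delta^\circ:(u,v)(q)=\beta\}\,d\beta .
\]
\end{lemma}
\begin{proof}
The image of $\partial\Delta$ is a closed rectifiable curve, and $-\oint v\,du$ is the integral of its winding number.
By Sard's theorem, almost every $\beta$ is a regular value lying off this curve.
The winding number about such a $\beta$ is the signed number of its preimages.
\end{proof}

\begin{lemma}[Polynomial approximation]\label{lem:jackson}
For $d\ge2$, a function $f$ can be approximated by a polynomial of degree at most $d$, uniformly on $[0,1]\times\C$ and together with its derivatives of order at most two, with error $Ce^{-cd^{1/\gamma}}$ if $f\in\mathsf G_\gamma$.
If $f\in\mathsf C_k$, the error in the derivatives of order $j\le2$ can be made at most $Cd^{\,j-k}$.
The constants $C,c>0$ depend only on the class.
\end{lemma}
\begin{proof}
For $\mathsf C_k$, apply the simultaneous Jackson theorem \cite[Theorem~1]{BBL02} to the product of $f$ and a fixed cutoff function.
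For $\mathsf G_\gamma$, rescale $\mathcal B$ to $[-1,1]^{1+n}$.
Gevrey bounds persist under composition with a fixed analytic map \cite[Section~1.4]{R93}, so they hold for $f(\cos\theta_0,\dots,\cos\theta_n)$.
Integration by parts bounds its Fourier coefficient of index $\alpha$ by $Ce^{-c|\alpha|^{1/\gamma}}$.
Now truncate the corresponding Chebyshev series, whose basis functions have $C^2$ norm $O(1+|\alpha|^4)$.
\end{proof}

\section{The Time-Dependent Talweg}

We first describe the idea informally for a flow $\dot x=-\nabla P(t,x)$.
The level $r(t)=P(t,x(t))$ satisfies $\dot r=\partial_tP(t,x)-\|\nabla P(t,x)\|^2$.
Let $y(t,\ell)$ maximize $\partial_tP-\frac12\|\nabla P\|^2$ on the level set $\{P(t,\cdot)=\ell\}$.
At $y=y(t,r(t))$,
\[
-\langle\nabla P(t,y),\dot y\rangle=\partial_tP(t,y)-\dot r\ \ge\ \tfrac12\|\nabla P(t,y)\|^2+\tfrac12\|\dot x\|^2\ \ge\ \|\nabla P(t,y)\|\,\|\dot x\|.
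\]
Thus the length of $x$ is at most $-\int\langle\nu,dy\rangle$ along the graph of $r$, where $\nu$ is the unit gradient at $y$.
That graph may be very complicated.
However, it separates the $(t,\ell)$-plane, so Green's formula bounds the integral in terms of the surface $y(t,\ell)$ alone.

The next theorem makes this rigorous, in a form that allows nonsmooth terms, discrete steps and errors.

\begin{theorem}[Level inequality]\label{thm:level}
Let $\Sa\subset\real^m$ be a compact semialgebraic set of dimension at most $n$.
Let $\varphi:\real\times\real^m\to\real$ and $\xi:\real\times\real^m\to\real^m$ be polynomial maps of degree at most $d$, $d\ge1$, such that
\begin{equation}\label{eq:chain}
\frac{d}{dt}\varphi(t,\zeta(t))=\partial_t\varphi(t,\zeta(t))+\langle\xi(t,\zeta(t)),\dot\zeta(t)\rangle
\end{equation}
along every $C^1$ curve in $\Sa$.
Let $c,e>0$, let $r:[t_0,t_1]\to\real$ be continuous and semialgebraic, and let $\sigma\ge0$ be measurable.
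Suppose that for all but finitely many $t$ there is $\zeta\in\Sa$ with
\begin{equation}\label{eq:witness}
\varphi(t,\zeta)=r(t),\qquad
\dot r(t)\le\partial_t\varphi(t,\zeta)-c\bigl(\|\xi(t,\zeta)\|^2+\sigma(t)^2-e^2\bigr).
\end{equation}
Then, with a constant $C_\Sa$ that depends only on $\Sa$ and $n$,
\[
\int_{t_0}^{t_1}\sigma(t)\,dt\le\frac{C_\Sa}{c}\,d^{2n}+\frac32\,e\,(t_1-t_0).
\]
\end{theorem}

\begin{proof}
In this proof, $O(\cdot)$ hides constants that depend only on $\Sa$ and $n$.
Fix a partition of $\Sa$ into finitely many smooth semialgebraic submanifolds, called strata.
Let
\[
\Omega=\{(t,\ell):t_0\le t\le t_1,\ \min r-1\le\ell\le r(t)\}.
\]
The boundary of $\Omega$ consists of the graph $\Gamma$ of $r$ and a union $\Gamma_0$ of three segments.
For $K\ge1$ and a polynomial $Q(\zeta)$ of degree at most three with $|Q|\le ce^2/2$ on $\Sa$, define
\[
H(q,\zeta)=\partial_t\varphi(t,\zeta)-c\|\xi(t,\zeta)\|^2-K\bigl(\varphi(t,\zeta)-\ell\bigr)^2+Q(\zeta),\qquad q=(t,\ell).
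\]
Let $\A(q)$ be the set of maximizers of $H(q,\cdot)$ on $\Sa$.
It is nonempty, and the graph of $\A$ is closed and semialgebraic.
Put $\nu=\xi/\sqrt{\|\xi\|^2+e^2}$, so that $\|\nu\|\le1$.

\smallskip
\noindent\textbf{Step 1: Choice of $Q$.}
Let $\Sigma$ be the set of pairs $(q,\zeta)$ such that $\zeta\in\Sa$ is a critical point of the restriction of $H(q,\cdot)$ to the stratum of $\zeta$.
It contains the graph of $\A$. Let
\[
\Sigma_2=\{(q,\zeta,\zeta'):\ \zeta\ne\zeta',\ (q,\zeta)\in\Sigma,\ (q,\zeta')\in\Sigma,\ H(q,\zeta)=H(q,\zeta')\}.
\]
We claim that for each $K$ we can choose $Q$ so that
\begin{equation}\label{eq:generic}
\dim\Sigma\le2,\qquad\dim\bigl(\Sigma\cap(\Gamma_0\times\Sa)\bigr)\le1,\qquad\dim\Sigma_2\le1 .
\end{equation}
Let $l$ be the dimension of the space of polynomials of degree at most three.
The values and gradients of $Q$ at two distinct points $\zeta,\zeta'$ can be prescribed freely, using affine functions multiplied by $\|\cdot-\zeta'\|^2$ and by $\|\cdot-\zeta\|^2$.
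Fix $q$, and distinct $\zeta,\zeta'$ in strata of dimensions $j,j'$.
The polynomials $Q$ for which $(q,\zeta,\zeta')\in\Sigma_2$ then form an affine space of codimension $j+j'+1$.
The set of all such quadruples $(Q,q,\zeta,\zeta')$ therefore has dimension at most $(2+j+j')+l-(j+j'+1)=l+1$.
Hence $\dim\Sigma_2\le1$ for every $Q$ outside a set of dimension less than $l$.
The same count with one point gives the other two bounds.
Since the admissible $Q$ fill a neighborhood of zero, the claim follows.

Every $\A(q)$ is now finite, for otherwise the pairs of distinct points of $\A(q)$ would give $\dim\Sigma_2\ge2$.
Moreover, the set of ties $J=\{q:\#\A(q)>1\}$ has dimension at most one.

\smallskip
\noindent\textbf{Step 2: Green's formula.}
Triangulate $\Omega$ compatibly with $\Gamma$, $\Gamma_0$ and $J$, so that the unique maximizer is a $C^1$ function of $q$ on each open triangle.
The cluster set of this function at a boundary point $q$ of the triangle is connected and lies in the finite set $\A(q)$.
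So the function extends continuously to the closed triangle, with values in $\A$.
The extensions to the edges in $\Gamma$ give a semialgebraic, piecewise $C^1$ selection $\zeta^*(t)\in\A(t,r(t))$.
It may have finitely many jumps, and these are not included in the integrals below.

Fix a coordinate $i$.
Apply Lemma~\ref{lem:green} to $(\zeta_i,\nu_i)$ on each positively oriented triangle, and add the line integrals.
On an interior edge outside $J$ the two extensions agree, so their contributions cancel.
On an edge in $J$ or $\Gamma_0$, each contribution is at most the variation of $\zeta_i$ along the edge.
This variation is the integral over $\beta$ of the number of points at which $\zeta_i=\beta$.
Therefore
\begin{equation}\label{eq:green}
\Bigl|\int_{t_0}^{t_1}\nu_i(t,\zeta^*)\,\dot\zeta^*_i\,dt\Bigr|
\le\iint N_1(\beta,\beta')\,d\beta\,d\beta'+\int\bigl(N_2(\beta)+2N_3(\beta)\bigr)\,d\beta,
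\end{equation}
where
\begin{align*}
N_1(\beta,\beta')&=\#\{(q,\zeta)\in\Sigma:\zeta_i=\beta,\ \nu_i(t,\zeta)=\beta'\},\\
N_2(\beta)&=\#\{(q,\zeta)\in\Sigma:q\in\Gamma_0,\ \zeta_i=\beta\},\\
N_3(\beta)&=\#\{(q,\zeta,\zeta')\in\Sigma_2:\zeta_i=\beta\}.
\end{align*}
Here $|\beta'|\le1$, and $\beta$ ranges over an interval of length $O(1)$.

\smallskip
\noindent\textbf{Step 3: Counting.}
By \eqref{eq:generic}, the three sets are finite for almost all $(\beta,\beta')$, so it suffices to count connected components.
Let $V$ be the Zariski closure of $\Sa$.
For all but finitely many $\beta$, the set $V_\beta=V\cap\{\zeta_i=\beta\}$ has dimension at most $n-1$.

The condition $(q,\zeta)\in\Sigma$ says that $(\zeta,\nabla_\zeta H(q,\zeta))$ lies in the union of the normal bundles of the strata, which is a fixed semialgebraic set.
The condition $\nu_i=\beta'$ says that $\xi_i^2=\beta'^2(\|\xi\|^2+e^2)$ and $\beta'\xi_i\ge0$.
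Thus the first two sets are described by $O(1)$ polynomials of degree $O(d)$ on $\real^2\times V_\beta$.
Theorem~\ref{thm:bb} gives $N_1,N_2=O(d^{n+1})=O(d^{2n})$.

For $N_3$ we first eliminate $\ell$, which occurs in $H$ only with degree two.
Write $H=H_0+\ell H_1+\ell^2H_2$.
Let $\mathbf j(t,\zeta,\zeta')$ list $\zeta$, $\zeta'$, and the values and $\zeta$-gradients of $H_0,H_1,H_2$ at $(t,\zeta)$ and $(t,\zeta')$.
This is a polynomial map of degree $O(d)$.
Membership in $\Sigma_2$ means that $(\ell,\mathbf j(t,\zeta,\zeta'))\in\mathcal U$, for a semialgebraic set $\mathcal U$ that depends only on the strata.
Let $\mathcal U'$ be the projection of $\mathcal U$ that forgets $\ell$.
The set counted by $N_3$ projects onto
\[
\mathbf j^{-1}(\mathcal U')\cap(\real\times V_\beta\times V).
\]
This is a finite subset of a variety of dimension at most $2n$, so it has $O(d^{2n})$ points by Theorem~\ref{thm:bb}.
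Over each of these points lies a finite fiber of $\mathcal U\to\mathcal U'$, which has $O(1)$ elements.
Hence $N_3=O(d^{2n})$. Summing \eqref{eq:green} over $i$ gives
\begin{equation}\label{eq:action}
\Bigl|\int_{t_0}^{t_1}\langle\nu(t,\zeta^*),\dot\zeta^*\rangle\,dt\Bigr|=O(d^{2n}),
\end{equation}
uniformly in $K$.

\smallskip
\noindent\textbf{Step 4: Comparison with $\sigma$.}
Set $w(t)=\sqrt{\|\xi(t,\zeta^*)\|^2+e^2}\ge e$ and $u(t)=r(t)-\varphi(t,\zeta^*(t))$.
Compare the values of $H$ at $\zeta^*(t)$ and at the point $\zeta$ in \eqref{eq:witness}, where the penalty term vanishes. This gives
\[
\partial_t\varphi(t,\zeta^*)-c\|\xi(t,\zeta^*)\|^2-Ku^2+ce^2
\ \ge\ \partial_t\varphi(t,\zeta)-c\|\xi(t,\zeta)\|^2
\ \ge\ \dot r+c\sigma^2-ce^2 .
\]
By compactness, the first inequality shows that $Ku^2\le A_0$ for some $A_0$ independent of $K$ and $Q$.
The two inequalities together show that
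\[
\partial_t\varphi(t,\zeta^*)-\dot r\ge c(w^2+\sigma^2-3e^2)\ge cw(2\sigma-3e).
\]
By \eqref{eq:chain}, the left side equals $-\langle\xi(t,\zeta^*),\dot\zeta^*\rangle-\dot u$.
Dividing by $w$, integrating, and using \eqref{eq:action}, we get
\begin{equation}\label{eq:almost}
c\int_{t_0}^{t_1}(2\sigma-3e)\,dt\le O(d^{2n})+\frac1e\int_{t_0}^{t_1}|\dot u|\,dt .
\end{equation}

It remains to remove the last term. The sets
\[
\{t\in[t_0,t_1]:\ r(t)-\varphi(t,\zeta)=\beta\ \text{ for some }\zeta\in\A(t,r(t))\}
\]
form a semialgebraic family indexed by $(K,Q,\beta)$.
Its finite members therefore have at most $A_1$ points, with $A_1$ independent of $K$ and $Q$.
For our choice of $Q$ the map $\A$ has finite values, so these sets are finite for all but finitely many $\beta$.
It follows that $\int|\dot u|\,dt\le2A_1\sqrt{A_0/K}$.
Letting $K\to\infty$ in \eqref{eq:almost} completes the proof.
\end{proof}

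\section{Guarantees for the Single-Call Method}

\subsection{Arbitrary Loss Sequences}

We now bound the regret on any loss sequence through its distance from a polynomial.
The proof uses a merit function built on the normal map, of the kind employed by Ouyang and Milzarek \cite{OM21} for static problems.

\begin{theorem}[Local regret and polynomial approximation]\label{thm:approx}
Let $P(s,x)$ be a polynomial of degree at most $d$, $d\ge1$, with $\|\nabla P\|\le B$ and $\|\nabla^2P\|\le B$ on $[0,1]\times\C$, where $B>0$.
Suppose that $\|\nabla f_t(x)-\nabla P(t/T,x)\|\le\varepsilon$ for all $t\le T$ and $x\in\C$. Then
\[
\Reg(T)\le C\,(d^{2n}+T\varepsilon),
\]
where $C$ depends only on $n,g,\eta,M$ and $B$.
\end{theorem}

\begin{proof}
After multiplying $f_t$, $g$ and $P$ by $\eta$, we may assume that $\eta=1$ and $L_f\le1$.
We may also assume $T\ge3$.
Write $P_t=P(t/T,\cdot)$ for real $t$, and put $e=\varepsilon+2d^2B/T$.
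Markov's inequality in the variable $s$ gives, on $\C$,
\begin{equation}\label{eq:markov}
\|\partial_t\nabla P_t\|\le e,\qquad\|\nabla P_t-\nabla f_j\|\le e\qquad\text{for }t\in[j,j+1]\subseteq[1,T].
\end{equation}

\smallskip
\noindent\textbf{Step 1: A polynomial merit function.}
For $z\in\real^n$, let $\zeta(z)=(x,w,u)$, where $x=\prox_g(z)$, $w=z-x$ and $u=g(x)$.
Then $w\in\partial g(x)$, and both $x$ and $w$ are $1$-Lipschitz functions of $z$.
The set $\Sa=\{\zeta(z):\dist(z,\C)\le M\}$ is compact and semialgebraic, of dimension at most $n$. Define
\begin{gather*}
G(t,\zeta)=\nabla P_t(x)+w,\qquad
\varphi(t,\zeta)=P_t(x)+u+\tfrac1{32}\|G\|^2,\\
\xi(t,\zeta)=\bigl(G+\tfrac1{16}\nabla^2P_t(x)G,\ \tfrac1{16}G,\ 0\bigr).
\end{gather*}
These maps have degree at most $2d$.
Along a $C^1$ curve in $\Sa$, the function $t'\mapsto u(t')-\langle w(t),x(t')\rangle$ is minimal at $t'=t$.
Hence $\dot u=\langle w,\dot x\rangle$, which gives \eqref{eq:chain}.

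\smallskip
\noindent\textbf{Step 2: One-step decrease.}
Put $z_{j+1}=x_j-\nabla f_j(x_j)$, and for $j\ge2$ put $\zeta_j=\zeta(z_j)=(x_j,w_j,u_j)\in\Sa$.
For $2\le j\le T-1$, let
\[
\rho_j=\|x_{j+1}-x_j\|,\qquad\sigma_j=\|z_{j+1}-z_j\|=\|\nabla f_j(x_j)+w_j\|\ge\rho_j .
\]
The descent lemma and the inclusion $w_{j+1}\in\partial g(x_{j+1})$ give $F_j(x_{j+1})-F_j(x_j)\le-\rho_j^2/2$.
For $t\in[j,j+1]$, it follows from \eqref{eq:markov} that
\[
(P_t+g)(x_{j+1})-(P_t+g)(x_j)\le-\tfrac12\rho_j^2+e\rho_j\le-\tfrac14\rho_j^2+e^2 .
\]
Since $w_{j+1}=x_j-x_{j+1}-\nabla f_j(x_j)$, we have $\|G(t,\zeta_{j+1})\|^2\le(2\rho_j+e)^2\le8\rho_j^2+2e^2$.
Also $\|G(t,\zeta_j)\|^2\ge\frac12\sigma_j^2-e^2$. Combining the three estimates,
\begin{equation}\label{eq:decrease}
\varphi(t,\zeta_{j+1})-\varphi(t,\zeta_j)\le-\tfrac1{64}\sigma_j^2+2e^2 .
\end{equation}

\smallskip
\noindent\textbf{Step 3: Interpolation of the level.}
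For $t\in[j,j+1]$, set
\[
r(t)=(j+1-t)\,\varphi(t,\zeta_j)+(t-j)\,\varphi(t,\zeta_{j+1}).
\]
This function is continuous and piecewise polynomial on $[2,T]$.
By the intermediate value theorem, $r(t)=\varphi(t,\zeta(z))$ for some $z$ in the segment $[z_j,z_{j+1}]$.
On that segment $\|G\|\le(B+2)\sigma_j+e$, and hence $\|\xi\|\le C(\sigma_j+e)$.
By \eqref{eq:markov}, the function
\[
\partial_t\varphi=\partial_tP_t(x)+\tfrac1{16}\langle G,\partial_t\nabla P_t(x)\rangle
\]
varies by at most $Ce(\sigma_j+e)$ on the segment.
Together with \eqref{eq:decrease}, this yields, for $t\in(j,j+1)$,
\begin{align*}
\dot r(t)&\le\partial_t\varphi(t,\zeta(z))+Ce(\sigma_j+e)-\tfrac1{64}\sigma_j^2+2e^2\\
&\le\partial_t\varphi(t,\zeta(z))-c\bigl(\|\xi(t,\zeta(z))\|^2+\sigma_j^2-(C'e)^2\bigr),
\end{align*}
where $c,C'>0$ depend only on $B$.

Theorem~\ref{thm:level}, with $\sigma(t)=\sigma_{\lfloor t\rfloor}$, now gives $\sum_{j=2}^{T-1}\rho_j\le C(d^{2n}+Te)$.
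The first and last steps have length at most $D$ each, and $Te=T\varepsilon+2Bd^2$.
The claim follows from \eqref{eq:length}.
\end{proof}

\subsection{Smoothly Evolving Objectives}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
For (i), apply Theorem~\ref{thm:approx} with $P=f$ and $\varepsilon=0$.
For (ii) and (iii), take $P$ from Lemma~\ref{lem:jackson}. Its first two derivatives are bounded independently of $d$.
The regret is then at most $C(d^{2n}+Te^{-cd^{1/\gamma}})$ and $C(d^{2n}+Td^{1-k})$, respectively.
Choose $d$ of order $(\log T)^\gamma$, with a large enough constant, in the first case, and of order $T^{1/(k+2n-1)}$ in the second.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:flow}]
It suffices to treat a compact time interval $[t_0,t_1]$.
Let $g$ be the indicator of the ball of radius $2$, let $\eta=L_f=M=1$, and set
\[
f(s,x)=\frac{t_1-t_0}{T}\,P\bigl(t_0+s(t_1-t_0),x\bigr).
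\]
For large $T$ we have $f\in\mathsf P_d$, and \eqref{eq:alg} started at $x(t_0)$ is an Euler scheme for the flow.
Its polygons converge uniformly to the trajectory, and their lengths are $O(d^{2n})$ by Theorem~\ref{thm:approx}.
Length is lower semicontinuous under uniform convergence.
\end{proof}

\subsection{Higher-Order Variation Budgets}

Least-squares losses, and the portfolio objective of \cite{H26}, are polynomials in $x$ whose coefficients change with the data.
For such models, Theorem~\ref{thm:approx} also covers adversarial changes.
We measure them by higher-order differences, as in \cite{BW20}.

\begin{corollary}[Local regret under a budget of order $j$]\label{cor:budget}
Let each $f_t$ be a polynomial of degree at most $d_0$ with coefficient vector $a_t$, where $\|a_t\|\le A$.
Put $\mathcal V_j=\sum_{t\le T-j}\|\Delta^ja_t\|$, where $\Delta a_t=a_{t+1}-a_t$.
Then, for each fixed $j\ge1$,
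\[
\Reg(T)=O\bigl(1+(T^j\mathcal V_j)^{1/(j+1)}\bigr).
\]
\end{corollary}
\begin{proof}
Split the rounds into $\lceil T/m\rceil$ blocks of length at most $m$.
A block with at most $j$ rounds contributes $O(1)$.
On any other block $I$, let $\hat a$ be the polynomial of degree less than $j$ that interpolates the first $j$ coefficient vectors.
Summing differences $j$ times gives $\|a_t-\hat a(t)\|\le\varepsilon_I:=m^{j-1}\mathcal V_I$, where $\mathcal V_I$ is the part of $\mathcal V_j$ internal to $I$.

If $\varepsilon_I>1$, the regret on $I$ is trivially $O(m\varepsilon_I)$.
Otherwise, $\|\hat a\|\le A+1$ at all rounds of $I$.
Lagrange interpolation at $j$ nearly equispaced rounds then shows that $\hat a=O(1)$ on $[\min I-1,\max I]$.
So Theorem~\ref{thm:approx} bounds the regret on $I$ by $O(1+m\varepsilon_I)$.
The total is $O(1+T/m+m^j\mathcal V_j)$.
Since $\mathcal V_j=O(T)$, the choice $m=\lceil\min\{T,(T/\mathcal V_j)^{1/(j+1)}\}\rceil$ gives the claim.
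\end{proof}

The case $j=1$ is the square-root rate of \cite{H26}.
The bound is attained for every $j$.
Take $g=\delta_{[-1,1]}$, $x_1=0$, and $f_t(x)=\eta^{-1}(\sin\omega(t-1)-\sin\omega t)\,x$ with a small $\omega\ge1/T$.
Then $x_{t+1}=\sin\omega t$, so $\Reg(T)=\Omega(T\omega)$, while $\mathcal V_j\le T\omega^{j+1}/\eta$.

\section{Matching Lower Bounds}

The construction is a ratchet.
A potential on the circle slopes forward everywhere except at one narrow ridge, and the ridge travels backward.
Fixed intervals, which we call pawls, prevent the iterate from being pushed back with it.
At each pawl the iterate is therefore lifted over the ridge and runs around the whole circle.
We build $\Omega(d^n)$ pawls, let the ridge make $d$ turns, and embed the circle as a valley of length $\Omega(d^{n-1})$.

In this section $n\ge2$ and $d$ is a large integer.
Exponents in expressions $d^{O(1)}$ depend only on $n$.

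\subsection{A Ratchet on the Circle}

Let $S(y)=\sin(d\cdot y)$, and let $S^j$ be its $j$-fold composition.
The interval $[-\frac12,\frac12]$ contains at least $d/8$ disjoint intervals that $S$ maps onto $[-\frac12,\frac12]$ with $S'\ge d/2$. By induction,
\begin{equation}\label{eq:branches}
\parbox{0.85\textwidth}{$[-\frac12,\frac12]$ contains at least $(d/8)^j$ disjoint closed intervals that $S^j$ maps onto $[-\frac12,\frac12]$ with derivative at least $(d/2)^j$.}
\end{equation}
Set
\[
h=8(2/d)^n,\qquad\lambda=2^{n+2}h,\qquad\kappa=h^2/50,\qquad\chi(\theta)=S^n(\cos\theta).
\]
Then $|\chi|\le1$ and $|\chi'|\le d^n=2^{n+3}/h$.
By \eqref{eq:branches}, $[\frac\pi3,\frac{2\pi}3]$ contains at least $(d/8)^n$ disjoint closed intervals on which $\chi$ decreases from $\frac12$ to $-\frac12$ with $\chi'\le-4/h$.
These intervals and their translates by $2\pi\mathbb Z$ are the \emph{pawls}.
Their lengths lie between $d^{-n}$ and $h/4$.

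For $s\in[0,1]$, write $\psi=2\pi d\cdot s$, and define
\[
E(\alpha)=h^2+2-2\cos\alpha,\qquad
U(s,\theta)=\frac{\sin(\theta+\psi)}{E(\theta+\psi)}+\frac{h^3\chi(\theta)}{E(\theta+\psi)^2}.
\]
The ridge is at $\theta=-\psi$.
Call $(s,\theta)$ \emph{free} if $\theta$ lies in a pawl or if $\dist(\theta+\psi,2\pi\mathbb Z)\ge\lambda$.

\begin{lemma}[Forward slope]\label{lem:slope}
At every free pair, $\partial_\theta U\le-2\kappa$.
\end{lemma}
\begin{proof}
Put $\alpha=\theta+\psi$. Since $E(\alpha)\ge2h|\sin\alpha|$,
\[
E^2\,\partial_\theta U=h^2\cos\alpha-(2-2\cos\alpha)+h^3\chi'-\frac{4h^3\chi\sin\alpha}{E}
\le3h^2-(2-2\cos\alpha)+h^3\chi'.
\]
On a pawl, $h^3\chi'\le-4h^2$.
In the other free case, $h^3\chi'\le2^{n+3}h^2$ and $2-2\cos\alpha\ge4\lambda^2/\pi^2\ge(2^{n+3}+4)h^2$.
Either way the right side is at most $-h^2$, and $E\le5$.
\end{proof}

\subsection{Embedding the Ratchet}

The ridge in $U$ is too sharp in time to be represented directly with degree $O(d)$.
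We use a direction transverse to the valley to carry out the division by $E$. Let
\[
\Pi(s,y)=(h^2+2-2y\cos\psi)^2-4(1-y^2)\sin^2\psi,
\]
so that $\Pi(s,\cos\theta)=E(\theta+\psi)E(\theta-\psi)\ge h^4$.
For a small $\delta>0$, introduce the following functions of $(s,x)$:
\begin{gather*}
y=x_1,\qquad z=\frac{x_n-S(x_{n-1})}{\delta},\qquad v=\frac{z\,\Pi(s,y)-1}{\delta},\\
b=z\,(h^2+2-2y\cos\psi-2v\sin\psi),\qquad
W=(v\cos\psi+y\sin\psi)\,b+h^3S(x_n)\,b^2,\\
\Xi=\bigl(x_2-S(x_1),\ \dots,\ x_{n-1}-S(x_{n-2}),\ y^2+v^2-1\bigr)\in\real^{n-1}.
\end{gather*}
For $n=2$, only the last entry of $\Xi$ is present.
The chain $x_{i+1}=S(x_i)$ is modeled on Nesterov's Chebyshev--Rosenbrock function; see \cite{GO12}.

We parametrize a tube around the valley $\{\Xi=0\}$.
For an angle $\theta$ and a small $\omega\in\real^{n-1}$, define $x=X(s,\theta,\omega)$ by
\begin{gather*}
(y,v)=\sqrt{1+\omega_{n-1}}\,(\cos\theta,\sin\theta),\qquad z=\frac{1+\delta v}{\Pi(s,y)},\\
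x_1=y,\qquad x_{i+1}=S(x_i)+\omega_i\quad(1\le i\le n-2),\qquad x_n=S(x_{n-1})+\delta z .
\end{gather*}
For $\|\omega\|\le h^5$ we have $\Pi(s,y)\ge h^4/2$ and $\Xi(s,X(s,\theta,\omega))=\omega$.
Conversely, every $x$ with $\|\Xi(s,x)\|\le h^5$ has this form, with $\theta$ the polar angle of $(y,v)$.

In these coordinates, $X$ and $\widetilde W(s,\theta,\omega):=W(s,X(s,\theta,\omega))$ contain no negative powers of $\delta$.
They are smooth in $(s,\theta,\omega,\delta)$ for $\|\omega\|,|\delta|\le h^5$, with first and second derivatives bounded by $d^{O(1)}$.
At $\omega=0$ and $\delta=0$ we have $b=1/E(\theta+\psi)$ and $X_n=S^{n-1}(\cos\theta)$, and hence $\widetilde W=U$.
By Lemma~\ref{lem:slope}, we can therefore fix $\delta=d^{-O(1)}\le h^5$ so that, whenever $\|\omega\|\le\delta$,
\begin{equation}\label{eq:tube}
X\in[-2,2]^n,\qquad|X_n-S^{n-1}(\cos\theta)|\le\tfrac14,\qquad
\partial_\theta\widetilde W\le-\kappa\ \text{ if $(s,\theta)$ is free}.
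\end{equation}

Next fix $B=d^{O(1)}\ge2$ that bounds $|W|$ and the norms of the first derivatives of $W$ and $\Xi$ on $[0,1]\times[-2,2]^n$, and the norm of the first derivative of $X$ for $\|\omega\|\le\delta$.
Finally, fix $K=d^{O(1)}$ with
\begin{equation}\label{eq:K}
B^2/K<\delta,\qquad 2B^4/K\le\kappa d^{-n}/4,
\end{equation}
and define the objective
\[
\Phi(s,x)=W(s,x)+K\|\Xi(s,x)\|^2 .
\]

\begin{lemma}[Approximate trajectories are long]\label{lem:long}
There are $p_0,c>0$, depending only on $n$, such that the following holds for large $d$.
Let $\Theta\ge d^{p_0}$, and let $x:[0,\Theta]\to\real^n$ be Lipschitz with $x(0)=X(0,0,0)$.
Suppose that
\[
\|\dot x(\tau)+\nabla\Phi(\tau/\Theta,x(\tau))\|\le d^{-p_0}
\]
for almost every $\tau$ with $x(\tau)\in[-2,2]^n$.
Then $x$ stays in $[-2,2]^n$, and its length is at least $c\,d^{2n}$.
\end{lemma}

\begin{proof}
Write $s=\tau/\Theta$.
The parameters $\delta,B,K$ are already fixed, and $p_0$ is taken large compared with their exponents.

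\smallskip
\noindent\textbf{Step 1: The curve stays near the valley.}
Let $R=K\|\Xi\|^2$.
Since $R(s,X(s,\theta,\omega))=K\|\omega\|^2$, we have $2K\|\Xi\|\le B\|\nabla R\|$ in the tube $\|\Xi\|\le\delta$.
There we also have $|\partial_sR|\le2KB\|\Xi\|\le B^2\|\nabla R\|$. Thus, along the curve and inside the tube,
\[
\frac{dR}{d\tau}\le\|\nabla R\|\Bigl(-\|\nabla R\|+B+1+\frac{B^2}{\Theta}\Bigr)\le\|\nabla R\|\bigl(2B-\|\nabla R\|\bigr).
\]
The right side is negative when $\|\Xi\|>B^2/K$.
So $\|\Xi\|\le B^2/K<\delta$ at all times.
In particular $x(\tau)\in[-2,2]^n$, and there is a continuous real-valued angle $\theta(\tau)$.
Using \eqref{eq:K}, we obtain along the curve
\begin{equation}\label{eq:close}
|\Phi-\widetilde W(s,\theta,0)|\le\frac{2B^4}{K}\le\frac{\kappa d^{-n}}4,\qquad|\Phi|\le2B,\qquad|\partial_s\Phi|\le3B^3 .
\end{equation}

\smallskip
\noindent\textbf{Step 2: Free periods are short.}
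In the tube coordinates, $R$ does not depend on $\theta$.
So when $(s,\theta)$ is free, \eqref{eq:tube} gives $\|\nabla\Phi\|\ge\kappa/B$, and
\[
\frac{d\Phi}{d\tau}\le-\frac12\|\nabla\Phi\|^2+\frac12d^{-2p_0}+\frac{3B^3}{\Theta}\le-\frac{\kappa^2}{4B^2}.
\]
During any time interval on which $(s,\theta)$ remains free, $\Phi$ therefore decreases, and $s$ advances by at most $s_0:=16B^3/(\kappa^2\Theta)$.
For large $p_0$ we have $2\pi d\,s_0<\lambda$ and $2B^2s_0<\kappa d^{-n}/2$.

\smallskip
\noindent\textbf{Step 3: No pawl is crossed backward.}
Otherwise there is a time interval during which $\theta$ stays in a pawl and moves from its right endpoint to its left endpoint.
This is a free period, so $\Phi$ decreases.
On the other hand, at fixed $s$ this change of angle raises $\widetilde W(s,\theta,0)$ by at least $\kappa d^{-n}$, by \eqref{eq:tube}.
The change in $s$ alters $\widetilde W$ by at most $2B^2s_0<\kappa d^{-n}/2$.
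By \eqref{eq:close}, $\Phi$ then increases, a contradiction.

\smallskip
\noindent\textbf{Step 4: Each pawl forces a lap.}
The ridge position $-\psi$ decreases from $0$ to $-2\pi d$.
Let $[\theta_-,\theta_+]$ be a pawl in this range.
By Step 2, while $-\psi$ crosses an interval of length $\lambda$, there is a moment at which $(s,\theta)$ is not free.
At that moment $\dist(\theta+\psi,2\pi\mathbb Z)<\lambda$.

Apply this to the intervals $[\theta_++\lambda,\theta_++2\lambda]$ and $[\theta_--2\lambda,\theta_--\lambda]$.
We obtain times $\tau_1<\tau_2$ and integers $j_1,j_2$ with
\[
\theta(\tau_1)-2\pi j_1\in(\theta_+,\theta_++3\lambda),\qquad
\theta(\tau_2)-2\pi j_2\in(\theta_--3\lambda,\theta_-).
\]
Step 3 forces $j_2>j_1$.
Since the pawls lie in $[\frac\pi3,\frac{2\pi}3]+2\pi\mathbb Z$, the angle crosses a translate of $[\frac{4\pi}3,\frac{5\pi}3]$ by a multiple of $2\pi$ during $[\tau_1,\tau_2]$.
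Thus $\cos\theta$ sweeps $[-\frac12,\frac12]$.
By \eqref{eq:branches} and \eqref{eq:tube}, the coordinate $x_n$ has variation at least $\frac12(d/8)^{n-1}$ on $[\tau_1,\tau_2]$.

There are at least $d\,(d/8)^n$ pawls in $(-2\pi d,0)$.
They are disjoint and have length at least $d^{-n}$, while $\lambda=O(d^{-n})$.
So each point lies in $O(1)$ of the windows $[\theta_--2\lambda,\theta_++2\lambda]$, and each time lies in $O(1)$ of the intervals $[\tau_1,\tau_2]$.
The total length is therefore $\Omega(d\cdot d^n\cdot d^{n-1})=\Omega(d^{2n})$.
\end{proof}

\subsection{Completing the Proofs}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:main} and~\ref{thm:flow}]
The function $\Phi$ is a polynomial of bounded degree in $x_i$, $S(x_i)$, $\cos\psi$ and $\sin\psi$, with coefficients bounded by $d^{O(1)}$.
Hence, on any fixed box and for large $d$,
\begin{equation}\label{eq:type}
|\partial^\alpha\Phi|\le d^{p_1}(Cd)^{|\alpha|}\qquad\text{for all }\alpha,
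\end{equation}
where $p_1$ depends only on $n$.
By Taylor's theorem and $m!\ge(m/3)^m$, there is a polynomial $\widehat\Phi$ of degree $O(d)$ within $2^{-d}$ of $\Phi$ in the $C^2$ norm on that box.
Lemma~\ref{lem:long} applies to the gradient flow of $\widehat\Phi(\tau/\Theta,x)$.
Rescaling space by a constant factor proves the lower bound in Theorem~\ref{thm:flow}.

For Theorem~\ref{thm:main}, a translation and a dilation change only constants, so assume $[-3,3]^n\subseteq\C$.
Take $f=\mu\Phi$ or $f=\mu\widehat\Phi$ with a small $\mu>0$, and let $x_1=X(0,0,0)$.
Interpolate the iterates linearly, placing $x_t$ at time $\tau=\eta\mu(t-1)$, and put $\Theta=\eta\mu T$.
Each step has length at most $\mu d^{O(1)}$.
For small $\mu$, the projection is therefore inactive in every step that meets $[-2,2]^n$, and during such a step
\[
\|\dot x+\nabla\Phi(\tau/\Theta,x)\|\le d^{O(1)}(\mu+1/T)+2^{-d}.
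\]
By Lemma~\ref{lem:long} and \eqref{eq:length}, there is $p_2\ge p_1+3$, depending only on $n$, such that for large $d$,
\begin{equation}\label{eq:conclude}
\mu\le d^{-p_2}\quad\text{and}\quad\mu T\ge d^{p_2}\qquad\Longrightarrow\qquad\Reg(T)=\Omega(d^{2n}).
\end{equation}
For such $\mu$, \eqref{eq:type} also gives $\|\nabla f\|\le M$ and $\|\nabla^2f\|\le L_f$.

For (i), take $f=d^{-p_2}\widehat\Phi$ and any $T\ge d^{2p_2}$. The degree of $f$ is $O(d)$.

For (ii), note that $(Cd)^m\le A^m(m!)^\gamma\exp\bigl(\gamma(Cd/A)^{1/\gamma}\bigr)$ for all $m$.
So $\mu\Phi\in\mathsf G_\gamma$ for $\mu=\exp(-C_1d^{1/\gamma})$, if the constant $C_1$ is large enough.
The choice $d=\lfloor(\log T/(2C_1))^\gamma\rfloor$ gives $\mu\ge T^{-1/2}$, and \eqref{eq:conclude} applies for large $T$.

For (iii), we have $\mu\Phi\in\mathsf C_k$ for $\mu=c_kd^{-k-p_2}$, with a suitable $c_k\in(0,1]$.
Take $d=\lfloor(c_kT)^{1/(k+2p_2)}\rfloor$. Then \eqref{eq:conclude} gives the claim with $p=2p_2$.
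\end{proof}

\section{Special Case: Time-Varying Multiplayer Games}

In the game of \cite[Section~4]{H26}, player $i$ controls a block $x^i$ and minimizes a shared smooth cost plus a private convex term $g^i(x^i)$.
The equilibrium rates given there assume a sublinear bound on the path length of joint play.
We let the shared cost $f(t/T,x)$ vary with time, and obtain the path-length bound as a conclusion.
Let $\Reg_i(T)$ be the local regret of player $i$, and let $n$ be the total dimension.

\begin{corollary}[Tracking first-order Nash equilibria]
Suppose that $g=\sum_{i=1}^Ng^i$ satisfies the standing assumptions and that $f\in\mathsf G_1$.
If all $N$ players simultaneously use the single-call method with a common stepsize $\eta\le1/L_f$, then
\[
\sum_{t=1}^T\|x_{t+1}-x_t\|=O\bigl((\log T)^{2n}\bigr),\qquad\sum_{i=1}^N\Reg_i(T)=O\bigl((\log T)^{2n}\bigr).
\]
In particular, the sum of the players' residuals exceeds $\varepsilon$ in only $O((\log T)^{2n}/\varepsilon)$ rounds.
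For $f\in\mathsf P_d$, the same holds with $d^{2n}$ in place of $(\log T)^{2n}$.
\end{corollary}
\begin{proof}
The proximal map of $g$ acts blockwise, so joint play coincides with \eqref{eq:alg}.
The Cauchy--Schwarz inequality gives $\sum_i\Reg_i(T)\le\sqrt N\Reg(T)$.
Now apply \eqref{eq:length} and Theorem~\ref{thm:main}.
\end{proof}\section{Conclusion}

In fixed dimension, the local regret of the single-call method is governed by how well the evolving objective can be approximated by polynomials.
Degree $d$ costs $d^{2n}$, and no smaller power is valid for $n\ge2$.
This settles the worst-case regret on polynomial, analytic and Gevrey objectives.
It also gives the sharp time-dependent counterpart of the D'Acunto--Kurdyka length bound.

Two questions remain open.
One is the exact exponent for a given finite smoothness $k$.
The other is the optimal dependence of the constants on $n$, which we have not tracked.

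\end{document}
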